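\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\sign{\mathop{\rm sign}}
\def\opt{{\rm opt}}

\begin{document}
\title{Calibration with Randomly Flipped Signals and Its Application to
Smoothed Learning of Functions of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that any function of a fixed number of halfspaces on the Boolean cube
can be learned in polynomial time in the smoothed agnostic model of Kou and
Meka, whose result covers one halfspace. For sub-Gaussian examples in
dimension $n$, flip probability $\sigma$ and excess error $\epsilon$, the time
is $n^{O((k\ln(k/\sigma)+\ln(1/\epsilon))/\sigma)}$ for functions of $k$
halfspaces, and also for linear decision trees of depth $k$. For intersections
of $s$ halfspaces, $k$ can be replaced by $O(\sqrt{s\ln(1/\epsilon)})$. For
trees, a statistical query lower bound matches the exponent up to logarithmic
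factors. The learner follows calibrated forecasts, which are computed by a
truncated version of Trunov and V'yugin's algorithm with randomized signals.
\end{abstract}

\section{Introduction}\label{intro}

An agnostic learner receives examples with arbitrary labels and must predict
almost as well as the best rule from a given class. Under complexity
assumptions this is intractable even for halfspaces (see Daniely~\cite{Dan}).

Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos~\cite{CKKMS} proposed
a weaker requirement. The learner sees each example exactly, while the
competing rule sees a slightly perturbed copy. A rule that is stable under
small perturbations loses little, so the learner still has to match it.

On the cube $\Omega=\{-1,1\}^n$, $n\ge2$, this requirement was formalized by
Kou and Meka~\cite{KoM}. Fix $0<\sigma<1/2$. The {\it randomization}
$\tilde x$ of $x\in\Omega$ is obtained by flipping each coordinate
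independently with probability $\sigma$. For a class ${\cal F}$ and a random
example $(x,y)\in\Omega\times\{-1,1\}$ put
$$
\opt_\sigma=\min_{f\in{\cal F}}\Pr\{f(\tilde x)\ne y\}.
$$
From independent examples the learner must find a classifier with error at most
$\opt_\sigma+\epsilon$, where $0<\epsilon<1/2$.

Only the tails of $x$ are restricted. For $K\ge1$ and $0\le\gamma\le1$, let
${\cal D}(K,\gamma)$ consist of the distributions on $\Omega$ such that
$$
(E|v\cdot x|^j)^{1/j}\le Kj^\gamma
\quad\mbox{for all unit vectors $v$ and all integers $j\ge1$.}
$$
The cases $\gamma=1/2$, $\gamma<1$ and $\gamma=1$ are called sub-Gaussian,
strictly sub-exponential and sub-exponential. Every distribution on $\Omega$
belongs to ${\cal D}(\sqrt n,0)$.

For Gaussian perturbations in $\mathbb R^n$, functions of several halfspaces
are covered in~\cite{CKKMS}. Koehler and Wu~\cite{KW} improved these bounds,
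and Diakonikolas and Kane~\cite{DK} proved lower bounds. The upper bounds use
the fact that the rule depends on few linear forms. On the cube this fact alone
is useless, since every function depends only on $\sum_i2^ix_i$.

Kou and Meka~\cite{KoM} treat one halfspace $h(z)=\sign(w\cdot z-\theta)$ under
strictly sub-exponential distributions. In the sub-Gaussian case their exponent
of $n$ is of order $(K\sigma^{-1/2}\epsilon^{-1}\ln(1/\epsilon))^{48}$. Their
work leaves open the case of intersections of halfspaces.

Our aim is to settle this problem, for intersections and for all other
functions of halfspaces. We also allow {\it linear decision trees}, that is,
binary trees with a halfspace at each inner node and a label $\pm1$ at each
leaf. A Boolean function of $k$ halfspaces is such a tree of depth $k$. Put
\begin{equation}\label{def-L}
L=k\ln(kK/\sigma)+\ln(1/\epsilon)
\end{equation}
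and
\begin{equation}\label{def-m}
m=\left\{
\begin{array}{ll}
\lceil (CK^2L/\sigma)^{1/(2-2\gamma)}+CL\rceil & \mbox{ if }\gamma<1,\\[2pt]
\lceil \exp(CK\sqrt{L/\sigma})\rceil & \mbox{ if }\gamma=1.
\end{array}
\right.
\end{equation}
Throughout, $C$ denotes sufficiently large absolute constants, not always the
same. We learn trees of depth $k$ in time $n^{O(m)}$. Thus $m=O(K^2L/\sigma)$
for sub-Gaussian examples, and $m=O(\sqrt{nL/\sigma}+L)$ with no assumption on
the examples. For statistical query algorithms both exponents are optimal up to
logarithmic factors. For intersections of $s$ halfspaces the same upper bounds
hold with $k=O(\sqrt{s\ln(1/\epsilon)})$.

The method comes from calibration, introduced by Dawid~\cite{Daw}. Foster and
Vohra~\cite{FV} proved that randomized forecasts can be calibrated on any
sequence. Kakade and Foster~\cite{KF} showed that random rounding of a
deterministic forecast is enough, and Vovk~\cite{Vov} developed a kernel
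version of their method.

Trunov and V'yugin~\cite{TV} also round each coordinate of the side
information, or {\it signal}. The expectation of an arbitrary checking rule
then becomes a scalar product with the vector of rounding probabilities, so one
Cauchy--Schwarz inequality controls all rules. They use the resulting forecasts
for trading.

Our starting point is that flipping bits is a rounding of this kind. With
$\rho=1-2\sigma$, the vector $\tilde x$ is the unbiased coordinatewise rounding
of $\rho x$ to the grid $\{-1,1\}^n$. So a learner who acts like the trader
of~\cite{TV} competes with all rules applied to $\tilde x$, but needs about
$2^n$ steps. We prove that for rules built from halfspaces it suffices to keep
the terms of degree less than $m$ in the rounding kernel.

The proof expands a halfspace into waves $e^{ia\cdot z}$, as in Gopalan, Kane
and Meka~\cite{GKM}. The main step is to make the sum of the absolute
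coefficients independent of $n$ and only polylogarithmic in the inverse error.
For this we combine dissociated sets, as used by Tao and Vu~\cite{TaV}, with
the passage from anti-concentration to small weights in Diakonikolas and
Servedio~\cite{DS}. For the uniform distribution, approximators with
quasi-polynomial weights were found by De et al.~\cite{DDFS}. We then treat
high frequencies by noise and low frequencies by moments, a division familiar
from~\cite{HLV,HKK,KW}.

The forecasts are made in the following game.

\medskip
\noindent{\bf FOR} $t=1,\dots,N$\\
{\it Nature} announces a signal $x_t\in\Omega$.\\
{\it Forecaster} announces a number $p_t\in[-1,1]$.\\
A random rounding $\tilde p_t$ of $p_t$ and the randomization $\tilde x_t$ are
drawn independently. They are hidden from {\it Nature} until the end of the
step.\\
{\it Nature} announces an outcome $y_t\in[-1,1]$.\\
{\bf ENDFOR}
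\medskip

{\it Nature} may randomize and may use the whole past. In Section~\ref{calib}
we compute calibrated forecasts for this game. Section~\ref{appl} contains the
learning algorithms and the lower bound.

\section{Computing forecasts calibrated on randomized signals}\label{calib}

A function $f$ on $\Omega$ is a {\it rule of order $k$} if
$f=F(h_1,\dots,h_s)$, where the $h_j$ are halfspaces and $F$ is a multilinear
polynomial of degree at most $k$, with at most $(2k)^{2k}$ monomials, such that
$|F|\le1$ on $\{-1,1\}^s$. We put $\sign(0)=1$.

A linear decision tree of depth $k$ is a rule of order $k$. Indeed, give each
inner node its own variable. For each leaf multiply its label by the factors
$(1\pm h_j)/2$ along its path, and sum over the leaves. This gives at most
$4^k$ monomials.

A {\it checking rule of order $k$} is a function $I(p,z)$ such that
$I(p,\cdot)$ is a rule of order $k$ for each $p$. The halfspaces may change
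with $p$.

\begin{theorem}\label{main}
Let $m$ be given by (\ref{def-L}) and (\ref{def-m}), and let $N\ge n^{Cm}$.
Forecasts $p_t$ and their roundings $\tilde p_t$ can be computed with
$n^{O(m)}$ arithmetic operations per step so that the following holds. If the
law of each signal $x_t$ belongs to ${\cal D}(K,\gamma)$, then, however the
outcomes are chosen,
\begin{equation}\label{cal}
E\left|\frac1N\sum_{t=1}^N I(\tilde p_t,\tilde x_t)(y_t-\tilde p_t)\right|
\le\epsilon
\end{equation}
for every checking rule $I$ of order $k$.
\end{theorem}

{\it Proof.} For fixed $x$ write $Tf(x)=Ef(\tilde x)$. In four lemmas we show
that $Tf$ is close to a polynomial of degree less than $m$ whenever $f$ has
order $k$. After that we define the forecasts.

First we choose a scale at which to examine a halfspace. Given
$w\in\mathbb R^n$, call a set $J$ of indices {\it $\lambda$-dissociated} if
$|\sum_{j\in J}b_jw_j|>\lambda$ for all nonzero $b\in\{-1,0,1\}^J$. For
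$0<\eta<1/2$ put
$$
H=\left\lceil\frac{256\,C_0^2}{\sigma\eta^2}\right\rceil,\qquad
r=\left\lceil\frac1\sigma\ln\frac8\eta\right\rceil,
$$
where $C_0$ is the constant in inequality (\ref{rog}) of the Appendix.

\begin{lemma}\label{scale}
Suppose that $u(z)=w\cdot z-\theta$ has no zeros on $\Omega$. There is
$\lambda>0$ such that
\begin{itemize}
\item[(a)] $\Pr\{|u(\tilde x)|\le2\lambda\}\le\eta/2$ for every fixed
$x\in\Omega$;
\item[(b)] $\sum_i\min(w_i^2,\lambda^2)<H\lambda^2$;
\item[(c)] no $\lambda$-dissociated set has $r$ elements.
\end{itemize}
\end{lemma}

{\it Proof.} All large $\lambda$ satisfy (b) and (c). If all positive $\lambda$
do, take $\lambda<\min_z|u(z)|/2$. Otherwise, by repeated doubling, we find
$\lambda$ which satisfies (b) and (c) while $\lambda/2$ violates one of them.
We check (a) in both cases.

Suppose that $\lambda/2$ violates (b). For $w_i\ne0$ put
$\lambda_i=\min(|w_i|,\lambda/2)$, so that $\sum\lambda_i^2\ge H\lambda^2/4$.
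The two values of $w_i\tilde x_i$ are more than $\lambda_i$ apart, and the less
likely one has probability $\sigma$. By (\ref{rog}),
$$\Pr\{|u(\tilde x)|\le2\lambda\}\le
\frac{4C_0\lambda}{\sqrt{\sigma H\lambda^2/4}}\le\frac\eta2 .
$$

Suppose that a set $J$ of size $r$ is $(\lambda/2)$-dissociated. Fix the
coordinates of $\tilde x$ outside $J$. Different choices of the remaining
coordinates give values of $u$ which are more than $\lambda$ apart. So at most
four choices give a value in $[-2\lambda,2\lambda]$. Their total probability is
at most $4(1-\sigma)^r\le\eta/2$. This proves the lemma.

\medskip
For a function $g$ on $\Omega$, let $\|g\|_A$ be the infimum of $\sum_j|c_j|$
over all finite or countable expansions
$$
g(z)=\sum_jc_je^{ia_j\cdot z},\qquad z\in\Omega,
$$
with $c_j\in\mathbb C$ and $a_j\in\mathbb R^n$. This quantity is subadditive,
and multiplying expansions gives $\|gg'\|_A\le\|g\|_A\|g'\|_A$.

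In the next three lemmas $x$ is random, with law in ${\cal D}(K,\gamma)$. Then
for every vector $v$
\begin{equation}\label{second}
E(v\cdot\tilde x)^2=\rho^2E(v\cdot x)^2+(1-\rho^2)\|v\|^2\le5K^2\|v\|^2.
\end{equation}

\begin{lemma}\label{expand}
For any halfspace $h$ and $0<\eta<1/2$ there is $g:\Omega\to[-1,1]$ such that
$$
\Pr\{g(\tilde x)\ne h(\tilde x)\}\le\eta,\qquad
\|g\|_A\le\frac C\sigma\ln^2\frac K{\sigma\eta}.
$$
\end{lemma}

{\it Proof.} Write $h=\sign u$ with $u(z)=w\cdot z-\theta$. Decreasing $\theta$
slightly, we may assume that $u$ has no zeros on $\Omega$. Take $\lambda$ from
Lemma~\ref{scale} and put $J=\{i:|w_i|>\lambda\}$. Let $J_0$ be a maximal
$\lambda$-dissociated subset of $J$. By (b) and (c), $|J|<H$ and $|J_0|<r$.

By maximality, each weight $w_i$ with $i\in J$ can be written as
$$
w_i=\sum_{j\in J_0}b_{ji}w_j+\lambda v_i,\qquad b_{ji}\in\{-1,0,1\},\quad
|v_i|\le1.
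$$
For $i\notin J$ put $b_{ji}=0$ and $v_i=w_i/\lambda$. With
$b_j=(b_{j1},\dots,b_{jn})$ we obtain
$$
u(z)=\sum_{j\in J_0}w_j(b_j\cdot z)+\lambda(v\cdot z)-\theta .
$$
Each $b_j\cdot z$ is an integer of absolute value at most $H$, and
$\|v\|^2\le H$ by (b).

Let $R=\lceil(10K^2H/\eta)^{1/2}\rceil$. Call $z$ {\it regular} if
$|u(z)|>2\lambda$ and $|v\cdot z|\le R$. By (a), (\ref{second}) and Chebyshev's
inequality, $\tilde x$ is regular with probability at least $1-\eta$.

Put $d=|J_0|+2$ and $U=H+R+1$. By Section~\ref{weights} we can replace the $d$
numbers $w_j$ $(j\in J_0)$, $\lambda$, $\theta$ by integers $w'_j$, $\lambda'$,
$\theta'$ of absolute value at most $(dU)^d$, preserving the sign of every
integer combination with coefficients in $[-U,U]$. In particular,
$\lambda'\ge1$. Define the affine function
$$
u'(z)=\sum_{j\in J_0}w'_j(b_j\cdot z)+\lambda'(v\cdot z)-\theta'.
$$

Let $z$ be regular with $u(z)>0$, and put $l=\lfloor v\cdot z\rfloor-1$. Then
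$|l|\le U$ and
$$
\sum_{j\in J_0}w_j(b_j\cdot z)+\lambda l-\theta>u(z)-2\lambda>0.
$$
So the same combination of the primed numbers is positive. Since
$v\cdot z\ge l+1$, we get $u'(z)\ge1$. If $u(z)<0$, the choice
$l=\lceil v\cdot z\rceil+1$ gives $u'(z)\le-1$ in the same way. Thus for all
regular $z$
$$
\sign u'(z)=h(z),\qquad 1\le|u'(z)|\le M,\quad\mbox{where }M=(dU)^{d+1}.
$$

Let $\alpha=\pi/(M+1)$, and let $\varphi(\xi)$ be the mean of the square wave
$\sign\sin(\alpha\,\cdot)$ over $[\xi-1,\xi+1]$. Then $|\varphi|\le1$, and
$\varphi(\xi)=\sign\xi$ for $1\le|\xi|\le M$. Also,
$$
\varphi(\xi)=\frac4\pi\sum_{j=1,3,5,\dots}
\frac1j\,\frac{\sin(j\alpha)}{j\alpha}\,\sin(j\alpha\xi).
$$
Put $g=\varphi(u')$. Then $g=h$ at all regular points, and
$$
\|g\|_A\le\frac4\pi\sum_{j\ge1}\frac1j\min\left(1,\frac1{j\alpha}\right)
\le C\ln M=C(d+1)\ln(dU).
$$
It remains to note that $d\le r+1$ and that $dU$ is bounded by a fixed power of
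$K/(\sigma\eta)$. This proves the lemma.

\medskip
The frequencies in this expansion may be enormous. The next lemma holds
uniformly in the frequency.

\begin{lemma}\label{wave}
Let $0<\delta<1/2$ and $\Lambda=(3\sigma^{-1}\ln(1/\delta))^{1/2}$. Suppose
that an integer $m$ satisfies
$$
\begin{array}{ll}
m\ge(e^2K\Lambda)^{1/(1-\gamma)}+\ln(1/\delta)&\mbox{ if }\gamma<1,\\[2pt]
m\ge e^{9K\Lambda}(9K\Lambda+\ln(2/\delta))&\mbox{ if }\gamma=1.
\end{array}
$$
Then for each wave $\chi(z)=e^{ia\cdot z}$ there is a complex polynomial $P_a$
of degree less than $m$ such that $E|T\chi(x)-P_a(x)|\le\delta$ and
$|P_a|\le(3n)^m$ on $\Omega$.
\end{lemma}

{\it Proof.} Adding $\pi$ to a coordinate of $a$ changes only the sign of
$\chi$, so we assume that all $|a_j|\le\pi/2$. Write
$\cos a_j+i\rho\sin a_j=\kappa_je^{ib_j}$ with $\kappa_j>0$ and
$|b_j|\le|a_j|$. Since $x_j=\pm1$,
$$
T\chi(x)=\prod_{j=1}^n(\cos a_j+i\rho x_j\sin a_j)=\kappa e^{ib\cdot x},
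\qquad\kappa=\prod_{j=1}^n\kappa_j .
$$
We have $\kappa_j^2=1-(1-\rho^2)\sin^2a_j\le1-2\sigma(2b_j/\pi)^2$. Hence
$\kappa\le\exp(-\sigma\|b\|^2/3)$. If $\|b\|>\Lambda$, then $\kappa\le\delta$
and we take $P_a=0$. Otherwise it suffices to approximate $e^{ib\cdot x}$ and
multiply the result by $\kappa\le1$.

For $\gamma<1$ take the Taylor polynomial $\sum_{j<m}(ib\cdot x)^j/j!$. Its
mean error is at most
$$
\frac{E|b\cdot x|^m}{m!}\le(eK\Lambda m^{\gamma-1})^m\le e^{-m}\le\delta .
$$
Its absolute value is at most $(1+\pi n/2)^m\le(3n)^m$.

For $\gamma=1$ we use the classical conformal map of the disc onto a strip. Put
$\beta=2eK\Lambda$ and $\xi=b\cdot x/\beta$. Then $E|\xi|^j/j!\le2^{-j}$, so
$Ee^{|\xi|}\le2$. On the disc $|s|<1$ the function
$\zeta(s)=\frac2\pi\ln\frac{1+s}{1-s}$ is analytic, with $|{\rm Im}\,\zeta|<1$
and $\zeta(0)=0$. Therefore
$$
e^{i\xi\zeta(s)}=\sum_{j\ge0}F_j(\xi)s^j,
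$$
where $F_j$ is a polynomial of degree at most $j$, and
$|F_j(\xi)|\le e^{|\xi|}$ by Cauchy's estimate.

For $s_0=\tanh(\pi\beta/4)$ we have $\zeta(s_0)=\beta$ and
$1-s_0\ge e^{-\pi\beta/2}\ge e^{-9K\Lambda}$. So the polynomial
$\sum_{j<m}F_j(\xi)s_0^j$ approximates $e^{ib\cdot x}$ with mean error at most
$$
\frac{2s_0^m}{1-s_0}\le2e^{9K\Lambda}\exp(-me^{-9K\Lambda})\le\delta .
$$
Finally, $|\xi|\le n/5$ on $\Omega$, and $|\zeta(s)|\le2/n$ for $|s|=1/n$.
Cauchy's estimate on this circle gives $|F_j(\xi)|\le2n^j$. Thus the polynomial
is bounded by $2n^m\le(3n)^m$. This proves the lemma.

\begin{lemma}\label{approx}
Let $m$ be given by (\ref{def-m}). For any rule $f$ of order $k$ there is a
real polynomial $P$ of degree less than $m$ such that
$E|Tf(x)-P(x)|\le\epsilon$ and $|P|\le(9n)^m$ on $\Omega$.
\end{lemma}

{\it Proof.} Let $f=F(h_1,\dots,h_s)$. After deleting unused variables we may
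assume that $1\le s\le k(2k)^{2k}$. Apply Lemma~\ref{expand} with
$\eta=\epsilon/(4s)$ to each $h_j$. Since $\ln(K/(\sigma\eta))\le CL$, the
resulting functions satisfy $\|g_j\|_A\le CL^2/\sigma$.

Put $G=F(g_1,\dots,g_s)$. A multilinear polynomial takes its extreme values on
$[-1,1]^s$ at the vertices, so $|G|\le1$. Also,
$G(\tilde x)=f(\tilde x)$ with probability at least $1-\epsilon/4$. Hence
\begin{equation}\label{fG}
E|Tf(x)-TG(x)|\le\epsilon/2.
\end{equation}

The coefficients of $F$ are at most $1$ in absolute value. So $G$ has an
expansion $\sum_jc_je^{ia_j\cdot z}$ with
$$
\sum_j|c_j|\le A,\quad\mbox{where }A=2(2k)^{2k}(CL^2/\sigma)^k.
$$
We have $k\ln L=k\ln k+k\ln(L/k)\le k\ln k+L$. It follows that
$\ln(2A/\epsilon)\le CL$. Therefore $m\ge\ln A$, and $m$ satisfies the
condition of Lemma~\ref{wave} for $\delta=\epsilon/(2A)$.

Let $P$ be the real part of $\sum_jc_jP_{a_j}$. This series converges
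absolutely on $\Omega$, and functions of degree less than $m$ form a closed
subspace. We have $E|TG(x)-P(x)|\le A\delta=\epsilon/2$ and
$|P|\le A(3n)^m\le(9n)^m$. Together with (\ref{fG}) this proves the lemma.

\medskip
Now we define the forecasts, following~\cite{KF,Vov,TV}. Let
$\Delta=1/\lceil4/\epsilon\rceil$, and let $V$ be the set of multiples of
$\Delta$ in $[-1,1]$. Then $|V|\le10/\epsilon$. A number $p$ is rounded to
$v\in V$ with probability $\omega_v(p)=\max(0,1-|p-v|/\Delta)$.

Write $x^S=\prod_{j\in S}x_j$. For signals, the kernel of~\cite{TV} is in our
case
$$
\sum_{z\in\Omega}\Pr\{\tilde x=z\}\Pr\{\tilde x'=z\}
=2^{-n}\sum_S\rho^{2|S|}x^S(x')^S.
$$
We keep the terms with $|S|<m$ and give them equal weights. That is, we use the
vectors
$$
\Phi(p,x)=(\omega_v(p)x^S:\ v\in V,\ |S|<m),\qquad
\mu_t=\sum_{j=1}^t\Phi(p_j,x_j)(y_j-p_j).
$$
Note that $\|\Phi(p,x)\|^2\le(2n)^m$.

The function $p\mapsto\mu_{t-1}\cdot\Phi(p,x_t)$ is continuous, and it is
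linear between neighboring points of $V$. Let $p_t$ be its least root in
$[-1,1]$. If it has no root, let $p_t\in\{-1,1\}$ be its constant sign. This
takes $n^{O(m)}$ operations.\footnote{It is enough to find $p_t$ with
$O(\ln(N/\epsilon))$ binary digits. This changes only the constant in
(\ref{mu}).} In all cases
$$
(y_t-p_t)\,\mu_{t-1}\cdot\Phi(p_t,x_t)\le0.
$$
Hence $\|\mu_t\|^2\le\|\mu_{t-1}\|^2+4(2n)^m$, and
\begin{equation}\label{mu}
\|\mu_N\|^2\le4N(2n)^m.
\end{equation}

Fix a checking rule $I$ of order $k$ and put $f_v=I(v,\cdot)$. The average of
the laws of $x_1,\dots,x_N$ belongs to ${\cal D}(K,\gamma)$. Apply
Lemma~\ref{approx} to this average law and to each $f_v$, with accuracy
$\epsilon/(8|V|)$. This increases $L$ by at most a constant factor, which we
absorb in the constant of (\ref{def-m}). We obtain polynomials $P_v$ with
\begin{equation}\label{err}
E\,\frac1N\sum_{t=1}^N\sum_{v\in V}|Tf_v(x_t)-P_v(x_t)|\le\frac\epsilon8 .
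\end{equation}

Write each $P_v$ in multilinear form. By Parseval's identity its coefficient
vector has Euclidean norm at most $(9n)^m$. By the Cauchy--Schwarz inequality
and (\ref{mu}),
\begin{equation}\label{CS}
\left|\frac1N\sum_{t=1}^N\sum_{v\in V}\omega_v(p_t)P_v(x_t)(y_t-p_t)\right|
\le2(9n)^m\sqrt{\frac{|V|(2n)^m}N}\le\frac\epsilon4 .
\end{equation}
The last step uses $N\ge n^{Cm}$ and $m\ge\ln(1/\epsilon)$.

Given the past, $x_t$ and $y_t$, the $t$th term of the sum in (\ref{cal}) has
expectation
$$
\sum_{v\in V}\omega_v(p_t)\,Tf_v(x_t)(y_t-v).
$$
We pass from (\ref{cal}) to (\ref{CS}) by three replacements.
\begin{itemize}
\item Replace each term by this conditional expectation. The differences are
orthogonal, with second moments at most $4$. So the mean cost is at most
$2/\sqrt N\le\epsilon/4$.
\item Replace $y_t-v$ by $y_t-p_t$. This costs at most $\Delta\le\epsilon/4$.
\item Replace $Tf_v$ by $P_v$. By (\ref{err}) the mean cost is at most
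$\epsilon/4$.
\end{itemize}
Adding these bounds to (\ref{CS}) proves the theorem.

\section{Applications to agnostic learning}\label{appl}

\subsection{Learning against a smoothed benchmark}\label{learn}

Let $y_t\in\{-1,1\}$, and let the learner guess $\hat y_t=\sign\tilde p_t$. We
split the learner's advantage into three sums, as the trader's gain is split
in~\cite{TV}. Arguments of this type are also standard in
omniprediction~\cite{GKRSW}. For any rule $f_0$ of order $k$,
\begin{eqnarray*}
\sum_{t=1}^N(\hat y_t-f_0(\tilde x_t))y_t&=&
\sum_{t=1}^N\hat y_t(y_t-\tilde p_t)
-\sum_{t=1}^Nf_0(\tilde x_t)(y_t-\tilde p_t)\\
&&+\sum_{t=1}^N\bigl(|\tilde p_t|-f_0(\tilde x_t)\tilde p_t\bigr).
\end{eqnarray*}
The last sum is nonnegative. By Theorem~\ref{main}, each of the first two sums
on the right has mean absolute value at most $\epsilon N$. So for any Boolean
$f$ with $|f-f_0|\le\epsilon$ on $\Omega$,
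\begin{equation}\label{regret}
\frac1N\sum_{t=1}^N\Pr\{\hat y_t\ne y_t\}\le
\frac1N\sum_{t=1}^N\Pr\{f(\tilde x_t)\ne y_t\}+2\epsilon .
\end{equation}

For a tree of depth $k$ take $f_0=f$. For an intersection of $s$ halfspaces we
use a theorem of Buhrman et al.~\cite{BCWZ}: the conjunction of $s$ bits can be
approximated within $\epsilon/2$, at every point of $\{-1,1\}^s$, by a
polynomial of degree $O(\sqrt{s\ln(1/\epsilon)})$. Divide this polynomial by
$1+\epsilon/2$ and put $k=\lceil C\sqrt{s\ln(1/\epsilon)}\rceil$. The result is
bounded by $1$ and has at most $(s+1)^k\le(2k)^{2k}$ monomials. So it gives a
rule $f_0$ of order $k$ with $|f-f_0|\le\epsilon$.

Inequality (\ref{regret}) holds for adaptively chosen signals and labels. Now
let the examples be independent and identically distributed. Choose
$t\in\{1,\dots,N\}$ uniformly, and fix $\mu_{t-1}$ and the random number used
for rounding at step $t$. The guess at this step, as a function of the signal,
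is a classifier. By (\ref{regret}) its expected error is at most
$\opt_\sigma+2\epsilon$.

By Markov's inequality, its error is at most $\opt_\sigma+3\epsilon$ with
probability at least $\epsilon/3$. Repeat the construction
$O(\epsilon^{-1}\ln(1/\delta))$ times, and select the best classifier on
$O(\epsilon^{-2}\ln(1/(\epsilon\delta)))$ fresh examples. By Hoeffding's
inequality its error is at most $\opt_\sigma+4\epsilon$ with probability at
least $1-\delta$. Replacing $\epsilon$ by $\epsilon/4$, we obtain the solution
of the problem posed in Section~\ref{intro}.

\begin{proposition}\label{upper}
Let ${\cal F}$ be one of the following classes on $\Omega$:
\begin{itemize}
\item Boolean functions of $k$ halfspaces;
\item linear decision trees of depth $k$;
\item intersections of $s$ halfspaces, with
$k=\lceil C\sqrt{s\ln(1/\epsilon)}\rceil$.
\end{itemize}
Let the law of $x$ belong to ${\cal D}(K,\gamma)$, let the labels be arbitrary,
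and let $m$ be given by (\ref{def-m}). For $0<\delta<1/2$, a classifier with
error at most $\opt_\sigma+\epsilon$ can be found with probability at least
$1-\delta$ in time $n^{O(m)}\ln^2(1/\delta)$.
\end{proposition}

For independent examples one can also combine Lemma~\ref{approx} with the $L_1$
regression of Kalai et al.~\cite{KKMS}, which is the algorithm used
in~\cite{KoM}.

\subsection{Learning from randomized examples}

If the examples themselves have been perturbed, we can compete with the
ordinary benchmark $\opt=\min_f\Pr\{f(x)\ne y\}$. For Gaussian perturbations
this was shown by Klivans and Meka~\cite{KlM}.

Let $x$ be the randomization, with flip probability $\sigma_0\in(0,1/2)$, of a
vector whose law is in ${\cal D}(K,1/2)$. By symmetrization and Khintchine's
inequality, the centered noise has $j$th moment norm at most $2\sqrt j$ in each
unit direction. So the law of $x$ is in ${\cal D}(3K,1/2)$.

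Let $h=\sign u$ be a halfspace. Apply Lemma~\ref{scale} with $\sigma_0$ in
place of $\sigma$ and with $\eta=\epsilon/k$. Put $J=\{i:|w_i|>\lambda\}$. Now
randomize $x$ once more, with $\sigma=\eta/(14K^2H)$.

Some coordinate in $J$ is flipped with probability at most $\sigma H$. The
other coordinates change $u$ by $Y=\sum_{i\notin J}w_i(\tilde x_i-x_i)$. By (b)
and (\ref{second}),
$$
EY^2\le4\sigma H\lambda^2+20\sigma^2K^2H\lambda^2\le24\sigma K^2H\lambda^2.
$$
The value of $h$ is unchanged if $|u(x)|>2\lambda$, no coordinate in $J$ is
flipped, and $|Y|\le2\lambda$. Therefore
$$
\Pr\{h(\tilde x)\ne h(x)\}\le\eta/2+\sigma H+6\sigma K^2H\le\eta .
$$
So $\opt_\sigma\le\opt+\epsilon$ for functions of $k$ halfspaces. Since
$1/\sigma=O(K^2k^3/(\sigma_0\epsilon^3))$, Proposition~\ref{upper} has the
following consequence.

\begin{proposition}
For such examples and arbitrary labels, Boolean functions of $k$ halfspaces can
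be learned to error $\opt+\epsilon$, with probability at least $1-\delta$, in
time $n^{O(m')}\ln^2(1/\delta)$, where
$$
m'=\frac{K^4k^4}{\sigma_0\epsilon^3}\ln\frac{kK}{\sigma_0\epsilon}.
$$
\end{proposition}

\subsection{Limits of learning by statistical queries}

A statistical query algorithm (Kearns~\cite{Kea}) submits functions
$\psi(x,y)\in[-1,1]$ and receives their expectations up to a given tolerance.
We say that a learning problem {\it requires complexity $Z$} if no algorithm
with at most $Z/2-1$ queries of tolerance $1/Z$ solves every instance with
probability at least $2/3$. We take $\epsilon=1/4$ and $\sigma\le1/4$, and use
the orthogonality method of Blum et al.~\cite{BFJ}.

Let positive integers $B$, $q$, $\ell$ satisfy
\begin{equation}\label{param}
q\ge40,\qquad\ell\ge100,\qquad6400\,\sigma q\le B,\qquad2\ell qB\le n.
\end{equation}
Put $d=\lfloor n/B\rfloor$, $M=\ell q$ and $Z=(d/M)^{M/80}$. Then $d\ge2M$.

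{\it The examples.} Let ${\cal E}\subseteq\mathbb F_2^\ell$ be a maximal linear
code whose nonzero words have weight greater than $\ell/10$. A Hamming ball of
radius $\ell/10$ has at most $2^{0.47\ell}$ points. By maximality, such balls
around ${\cal E}$ cover the space. So the dual code ${\cal C}$ has at most
$2^{0.47\ell}$ words.

Choose $\ell$ disjoint blocks of size $q$ in $\{1,\dots,d\}$ uniformly at
random. They determine an instance as follows. For $\xi\in\{-1,1\}^d$, let
$\nu(\xi)\in\mathbb F_2^\ell$ list the parities of the numbers of minus signs
in the blocks. The label $y$ is uniform. If $y=-1$, then $\xi$ is uniform. If
$y=1$, then $\xi$ is uniform subject to $\nu(\xi)\in{\cal C}$. The signal $x$
contains $B$ copies of each $\xi_j$, and its remaining coordinates are
independent uniform signs.

Given $y=1$, the density of $\xi$ with respect to the uniform distribution is
\begin{equation}\label{dens}
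\sum_{c\in{\cal E}}\xi^{S(c)},
\end{equation}
where $S(c)$ is the union of the blocks in the support of $c$. So $\xi$ is
uniform on every set of indices that contains no whole block. Split
$\{1,\dots,d\}$ into two such sets and apply Khintchine's inequality to each.
This shows that the law of $x$ is in ${\cal D}(2\sqrt B,1/2)$.

{\it A good tree.} Sum the $Bq$ coordinates of $\tilde x$ that belong to one
block. Given $\xi$, this sum has variance at most $4\sigma Bq$. Its mean is one
of $q+1$ numbers spaced $2\rho B\ge B$ apart, and it determines the parity of
the block. Choosing the nearest of these numbers fails with probability at most
$16\sigma q/B\le1/400$. The choice can be made by binary search with
$\lceil\log_2(q+1)\rceil$ halfspace tests, or from $q$ fixed halfspaces.

Let $f=1$ if the word of $\ell$ decoded parities is within distance $\ell/20$
of ${\cal C}$, and let $f=-1$ otherwise. By Markov's inequality, more than
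$\ell/20$ parities are wrong with probability at most $1/20$. Outside this
event $f$ errs only if $y=-1$ and $\nu(\xi)$ is within $\ell/10$ of ${\cal C}$.
That has probability at most $2^{-0.06\ell}\le1/64$. Hence $\opt_\sigma<1/10$
for any class containing $f$.

{\it The queries.} Let $D_0$ be the distribution in which $\xi$ is uniform for
both labels. Fix a query $\psi$. Let $\hat\psi(S)$ be the Fourier coefficients
of $\psi(x,1)$ as a function of $\xi$, after averaging over the remaining
coordinates. By (\ref{dens}), the expectation of $\psi$ in the instance differs
from its expectation under $D_0$ by
$$
\Gamma=\frac12\sum_{c\in{\cal E},\,c\ne0}\hat\psi(S(c)).
$$
Each $S(c)$ is a uniformly random set of a fixed size $j\in(M/10,M]$, and
$\binom dj\ge(d/M)^{M/10}=Z^8$. By Parseval's identity,
$E|\hat\psi(S(c))|\le Z^{-4}$. Also, $|{\cal E}|\le2^{M/40}\le Z^2$. Thus
$E|\Gamma|\le Z^{-2}$, and $\Pr\{|\Gamma|>1/Z\}\le1/Z$.

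Fix the coins of an algorithm with at most $Z/2-1$ queries, and answer each
query by its expectation under $D_0$. The queries and the output classifier $h$
then do not depend on the blocks. Treat $yh(x)$ as one more query; its
expectation under $D_0$ is zero. With probability at least $1/2$ over the
blocks, all the answers are legal and $h$ has error at least
$(1-1/Z)/2>\opt_\sigma+1/4$. Averaging over the coins, we conclude that the
problem requires complexity $Z$.

{\it The parameters.} We make three choices. Each satisfies (\ref{param}) under
the corresponding assumptions of the proposition below.
\begin{itemize}
\item[(i)] Take $B=\lfloor K^2/4\rfloor$, $q=\lfloor B/(6400\sigma)\rfloor$ and
$\ell=\lfloor k/\lceil\log_2(q+1)\rceil\rfloor$. For $n\ge(2BM)^2$ we have
$d/M\ge\sqrt n$, so $Z\ge n^{M/160}$.
\item[(ii)] Take the same $B$, with $q=40$ and $\ell=\lfloor k/40\rfloor$. Then
$f$ is a function of $M\le k$ halfspaces, and again $Z\ge n^{M/160}$ for
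$n\ge(2BM)^2$.
\item[(iii)] Take $\ell=\lfloor k/\lceil\log_2(n+1)\rceil\rfloor$,
$q=\lfloor\sqrt{n/(\sigma\ell)}/160\rfloor$ and $B=\lceil6400\sigma q\rceil$.
Here $\sigma q\ge1$, so $2\ell qB\le25600\,\sigma\ell q^2\le n$. We get
$Z\ge2^{M/80}$.
\end{itemize}

\begin{proposition}\label{lower}
Let $\sigma\le1/4$. Learning to error $\opt_\sigma+1/4$ by statistical queries
requires the following complexity.
\begin{itemize}
\item[(i)] For trees of depth $k$ and laws in ${\cal D}(K,1/2)$,
$$
n^{\Omega(K^2k/(\sigma\ln(K/\sigma)))},
$$
if $K\ge2$, $K^2/\sigma\ge C$, $k\ge C\ln(K/\sigma)$ and
$n\ge(kK/\sigma)^C$.
\item[(ii)] For Boolean functions of $k$ halfspaces, $n^{\Omega(k)}$ under the
same assumptions.
\item[(iii)] For trees of depth $k$ and arbitrary laws,
$$
\exp\Omega\left(\sqrt{nk/(\sigma\ln n)}\right),
$$
if $C\ln n\le k\le\sigma n/C$.
\end{itemize}
\end{proposition}

\section{Conclusion}

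Flipping bits is a special case of the random rounding of signals used in
calibration. For rules built from halfspaces, the low-degree part of the
rounding kernel is sufficient. This gives smoothed agnostic learners on the
cube for intersections of halfspaces, for arbitrary functions of halfspaces and
for linear decision trees. For fixed $k$, $K$, $\sigma$ and $\epsilon$ they run
in polynomial time under all sub-exponential distributions.

At constant accuracy, Proposition~\ref{lower} matches our exponents for trees
up to logarithmic factors, both for sub-Gaussian and for arbitrary examples.
For functions of $k$ halfspaces it matches only the dependence on $k$. We have
no matching lower bound for intersections, and we do not know whether the
exponential dependence in (\ref{def-m}) for $\gamma=1$ is necessary.

\appendix
\section{Appendix}

\subsection{Inequality for concentration functions}

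For a real random variable $X$ put
$Q(X,\lambda)=\sup_a\Pr\{a\le X\le a+\lambda\}$. We use the
Kolmogorov--Rogozin inequality~\cite{Rog}. There is an absolute constant $C_0$
such that for independent $X_1,\dots,X_n$ and any $0<\lambda_i\le\lambda$,
\begin{equation}\label{rog}
Q\left(\sum_iX_i,\lambda\right)\le
C_0\lambda\left(\sum_i\lambda_i^2(1-Q(X_i,\lambda_i))\right)^{-1/2}.
\end{equation}

\subsection{Replacing real weights by integers}\label{weights}

The following fact is classical; Frank and Tardos~\cite{FT} give an algorithmic
version. For any $\xi\in\mathbb R^d$ and any integer $U\ge1$ there is
$\xi'\in\mathbb Z^d$, with $\|\xi'\|_\infty\le(dU)^d$, such that for every
$c\in\{-U,\dots,U\}^d$ the numbers $c\cdot\xi$ and $c\cdot\xi'$ are both
positive, both negative or both zero.

To see this, consider the polyhedron of all $y$ such that, for every such $c$,
we have $c\cdot y\ge1$ if $c\cdot\xi>0$ and $c\cdot y=0$ if $c\cdot\xi=0$. It
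contains a positive multiple of $\xi$. It contains no line, because the
coordinate vectors and their negatives are among the $c$. So it has a vertex.
This vertex solves a nonsingular $d\times d$ integer system with entries in
$[-U,U]$ and right-hand sides in $\{0,1\}$. Multiply the vertex by the absolute
value of the determinant. By Cramer's rule the result is an integer vector with
coordinates at most $d!\,U^d\le(dU)^d$ in absolute value.

\end{document}
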